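# Smoothed Brouwer Fixed Points with Sub-Logarithmic Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing an $\varepsilon$-approximate Brouwer fixed point of a black-box Lipschitz map in dimension $n\ge2$ takes $(1/\varepsilon)^{\Theta(n)}$ evaluations in the worst case. After a small random perturbation of the map, the best known bounds are $2^{O(n)}\log(1/\varepsilon)$ from above and $2^{\Omega(n)}$ from below. This paper closes the gap for random shifts and random affine perturbations. We propose a tree search that uses a very large branch factor and one evaluation per expansion, following an idea from Bayesian optimistic optimisation. For any fixed $\gamma>0$, its expected number of evaluations is at most

$$2^{O(n)}+(2+\gamma)\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Only Lipschitz continuity is assumed, and the same bound holds for variational inequalities. We also prove that the constant $2$ is optimal in every dimension.

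## 1 Introduction

Let $B$ be the Euclidean unit ball of $\mathbb R^n$, and let $G:B\to B$ be a Lipschitz map that is accessible only through its values. The goal is to find $x\in B$ with

$$|G(x)-x|\le\varepsilon .$$

The cost of an algorithm is its number $N$ of evaluations of $G$.

In the worst case, little can be gained over exhaustive search (Hirsch et al., 1989; Chen and Deng, 2008). Smoothed analysis (Spielman and Teng, 2004) asks what happens when the worst-case input is slightly perturbed. In our setting, an adversary chooses a Lipschitz map $G_0$, and the algorithm receives

$$G(x)=G_0(x)+\xi\qquad\text{or}\qquad G(x)=G_0(x)+Dx+\xi. \tag{1}$$

Here $\xi$ is a small random vector and $D$ is an independent small random matrix.

Attias et al. (2026) showed that a cover-and-prune search solves the perturbed problem in expected time $2^{O(n)}\log(1/\varepsilon)$. Their theorem needs only a bound on the density of each value $G(x)$, and the affine model in (1) is their main example. They also derived a lower bound of $2^{\Omega(n)}$ from a construction of Rubinstein (2016). That lower bound concerns constant $\varepsilon$, so it leaves the dependence on the accuracy open. *Must the exponential cost in the dimension be paid again for every bit of accuracy, and is the logarithmic rate of bisection the best possible for maps that are only Lipschitz?*

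For the models (1), we answer no to both questions. Our starting point is the BOO algorithm of Tran-The et al. (2021) for maximising a smooth Gaussian process. BOO pays for one evaluation when it expands a node, and a surrogate model ranks the children for free. Its branch factor can therefore be a power of the budget, which gains a logarithmic factor in the exponent of the error. We show that this mechanism also works for fixed points, with neither smoothness nor a prior on $G_0$. Our contributions are:

- A randomised algorithm with expected cost at most $2^{O(n)}+(2+\gamma)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for fixed points and variational inequalities (Theorem 1 and Corollary 1). Its output is also within $\varepsilon$ of an exact solution.
- A lower bound of $(2-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for all randomised algorithms, in every dimension and in both models (Theorem 2).
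- A proof that a density bound on the values $G(x)$ is not enough to beat $\log(1/\varepsilon)$ (Proposition 1).

Our bounds count evaluations. We make no claim about the arithmetic performed between them.

## 2 Related Works

Bisection guided by the topological degree goes back to Stenger (1975) and Kearfott (1979). Boult and Sikorski (1986) studied the cost of computing the degree of a Lipschitz map, and Chen and Deng (2008) used a discrete analogue for their worst-case algorithm. We use degree bisection as a safeguard. Pairing a fast step with a safe one is classical (Brent, 1973), as is reusing one Jacobian estimate for many steps (Shamanskii, 1967). In one variable, the quadratic interval refinement of Abbott (2014) uses interpolation to choose among many subintervals.

Earlier improvements on bisection rely on smoothness or on a particular distribution of functions. Saigal (1977) accelerated simplicial fixed point algorithms for smooth maps. Graf et al. (1989) improved the geometric rate of univariate bisection on average. Novak et al. (1995) obtained an average cost of order $\log\log(1/\varepsilon)$ for smooth univariate Gaussian processes. In our setting $G_0$ is an arbitrary multivariate Lipschitz map.

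Our analysis borrows two tools. Quantitative differentiation says that a Lipschitz map is nearly affine at most locations and scales (Dorronsoro, 1985; Jones, 1988). Lipschitz truncation turns a mean-square bound on a gradient into a Lipschitz bound outside a small set (Liu, 1977; Acerbi and Fusco, 1984). We prove the version that we need, in order to track its dependence on $n$.

## 3 Preliminaries

**Notation.** Logarithms are to base $2$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. We write $m$ for Lebesgue measure, normalised so that $m(B(x,r))=r^n$. The projection onto $B$ is $\Pi$, and $e_1,\dots,e_n$ is the standard basis.

**Reduction to Zero Finding.** For a map $G:B\to B$, put $f(z)=z-G(\Pi z)$. The zeros of $f$ are the fixed points of $G$.

The variational inequality for $F:B\to B$ asks for $x\in B$ with $\langle F(x),y-x\rangle\le\varepsilon$ for all $y\in B$. In this case put $f(z)=z-\Pi z-F(\Pi z)$. If $f(z)=0$, then $\Pi z$ is an exact solution.

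In both cases $f$ is a Lipschitz map on $\mathbb R^n$ with $|f(z)-z|\le2$, and one value of $f$ costs one evaluation. Let $L\ge1$ be a known Lipschitz constant of $f$.

**Hierarchical Partition.** A *level-$j$ cube* is a closed cell of the grid $(2^{-j}/\sqrt n)\mathbb Z^n$. It has diameter $2^{-j}$ and $2^n$ children. The unit ball has volume at most $(5/\sqrt n)^n$, so the cube has $m$-measure at least $5^{-n}2^{-jn}$. Hence a ball of radius $R2^{-j}$ meets at most $(5R+5)^n$ level-$j$ cubes. A *level-$j$ tile* is a facet of a level-$j$ cube.

**Degree Computation.** If $f$ has no zero on the boundary of a cube, its Brouwer degree on the cube is defined. The degree is additive over subdivisions and invariant under homotopies without boundary zeros. A cube of nonzero degree contains a zero.

Call a level-$i$ tile *live* if $|f|\le L2^{-i}$ at its centre. To find the degree on a cube, we evaluate $f$ at the centres of its $2n$ facets. Whenever an evaluated tile is live, we split it into $2^{n-1}$ tiles of the next level and evaluate their centres. This process ends if $f$ has no zero on the boundary.

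The observed values determine the degree. Indeed, let $c$ be the centre of a final tile of level $i$. Every $L$-Lipschitz map with the observed values sends this tile into $B(f(c),L2^{-i})$, a convex set that misses $0$. The straight homotopy between two such maps therefore has no boundary zero.

A *bisection round* computes the degrees of all children of a cube of nonzero degree, and moves to a child of nonzero degree.

## 4 Proposed ODS algorithm

### 4.1 Motivation

A bisection round gains one bit of accuracy and inspects $2^n$ children. Dividing each side into $a$ parts would gain $\log a$ bits, but there would be $a^n$ children to inspect. BOO avoids this trade-off by leaving the choice of the child to a surrogate. This is useful only if the surrogate is accurate at the scale of the children, which BOO derives from high smoothness.

We replace smoothness by a budget argument. The squared deviations of a Lipschitz map from affine maps have a bounded sum over all scales. Over $H$ scales, the typical relative deviation is therefore about $H^{-1/2}$. The random shift prevents the adversary from knowing where the search will go. An affine surrogate can thus support a branch factor of nearly $\sqrt H$ per side.

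The surrogate can still fail, and a point with a small residual need not be close to a zero. We therefore treat its prediction as a hint and check it with a few degree computations.

### 4.2 ODS algorithm

Algorithm 1 describes Optimistic Degree Search (ODS). Given $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4)$, its parameters are

$$H=\lceil\log(1/\varepsilon)\rceil,\quad \tau=\frac{\gamma}{100},\quad T=\lceil H^\tau\rceil,\quad a=\frac{\sqrt H}{T^4},\quad q=\Big\lceil\frac{T+2}{\log a}\Big\rceil .$$

Let $C_*$ be a large constant, fixed in the analysis. If $H<C_*^n$, we run only the initialisation, followed by $H$ bisection rounds.

> **Algorithm 1: The ODS Algorithm**
>
> **Initialisation:** Compute the degrees of the level-$0$ cubes that meet $2B$. Let $Q$ be one of nonzero degree.
>
> Repeat the following *epoch* $\lceil H/T\rceil$ times. Let $h$, $c$ and $s=2^{-h}$ be the level, centre and diameter of $Q$.
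>
> 1. **Fit.** Draw $u$ uniformly from $B(c,s)$. Let $\hat A$ have columns $(f(u+se_i)-f(u))/s$. If $\hat A$ is singular, set $\hat x=c$ and go to step 3.
> 2. **Expand.** Set $x_0=c$ and $r_t=2sa^{-t}$. For $t=0,\dots,q-1$, draw $y_t$ uniformly from $B(x_t,r_t)$ and set $x_{t+1}=y_t-\hat A^{-1}f(y_t)$. Set $\hat x=x_q$.
> 3. **Test.** Set $j_0=h$, $j_1=h+T+1$ and $Q'=Q$. While $j_1-j_0>1$:
>    - Let $j=\lfloor(j_0+j_1)/2\rfloor$. Compute the degrees of the level-$j$ subcubes of $Q$ within distance $2^{-j}$ of $\hat x$.
>    - If one has nonzero degree, call it $Q'$ and set $j_0=j$. Otherwise set $j_1=j$.
> 4. **Bisect.** Run bisection rounds from $Q'$ down to level $h+T$. Let $Q$ be the resulting cube.
>
> **Output:** The centre of $Q$.

**Tree Expansion Mechanism.** Each iteration of step 2 expands a ball of radius $r_t$, whose children are balls of radius $r_t/a$. The surrogate $f(y_t)+\hat A(x-y_t)$ selects the child centred at its zero.

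**Function Sampling Strategy.** An expansion uses one evaluation, whatever the value of $a$. The evaluation point is random because the surrogate is accurate only outside a set of small measure.

**Safeguard.** We call each iteration of step 3 a *test round*. The *level* of a test round or a bisection round is the level of the cubes it examines. At most two rounds take place at any level. The current cube always has nonzero degree, even when $\hat x$ is wrong.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1.** We have $f=\Phi-\xi$, where $\Phi:\mathbb R^n\to\mathbb R^n$ is deterministic and $L$-Lipschitz. Almost surely, $|f(z)-z|\le2$ for all $z$.

**Assumption 2.** For a known constant $K\ge1$, we have $\Pr(\xi\in S)\le K^nm(S)$ for every Borel set $S$.

The uniform distribution on $\sigma B$ satisfies Assumption 2 with $K=1/\sigma$. The algorithm observes only $f$.

The boundaries of all cubes form a null set, and so does their image under $\Phi$. Almost surely, then, every degree computation terminates. Consider the union of the level-$0$ cubes meeting $2B$. On its boundary, $|f(z)-z|<|z|$, so the degree on this union is $1$. The initialisation therefore succeeds, and the output is within $\varepsilon$ of a zero.

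We write $X\lesssim Y$ if $X\le C^nY$ for a constant $C$ depending only on $L$ and $K$. When $H\ge C_*^n$ and $C_*=C_*(\gamma,L,K)$ is large enough,

$$T\ge56\sqrt n,\qquad 2^T>H^2,\qquad a\ge6L. \tag{2}$$

We assume (2) in Lemmas 1, 2 and 4.

### 5.2 Analysis of ODS

We first show that the hint is usually accurate. We then bound the cost of the rounds, and finally add up all evaluations. The longer proofs are in the Supplementary Material.

An *epoch cube* is a cube contained in $3B$ whose level is $kT$ for some $0\le k<\lceil H/T\rceil$. For an epoch cube of level $h$, centre $c$ and diameter $s$, define

$$s'=2^{-T}s,\quad \rho=\frac{3Ls'}{H},\quad\lambda=\frac{T^2}{\sqrt H},\quad b=\lceil\log(12LT)\rceil,\quad w=\Big\lfloor\tfrac12\log\frac T{14}\Big\rfloor .$$

From (2) we obtain

$$2\sqrt n\,\lambda\le\frac1{2T},\qquad \rho\le\min\{\lambda s'/2,\ L2^{-w}s'\},\qquad 1\le w\le b,\qquad q\le T+2. \tag{3}$$

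#### 5.2.1 The accuracy of the surrogate

**Lemma 1.** *To each epoch cube $Q$ we can assign a matrix $A_Q$, a map $\Psi_Q:\mathbb R^n\to\mathbb R^n$ and a Borel set $Z_Q\subset B(c,6s)$, none depending on $\xi$, such that:*

1. *$y\mapsto\Psi_Q(y)-A_Qy$ is $\lambda$-Lipschitz;*
2. *$|\Phi-\Psi_Q|\le\rho$ on $B(c,6s)\setminus Z_Q$;*
3. *$\sum_Qm(Z_Q)\lesssim\lambda^{-2}$, where the sum runs over the epoch cubes of all levels.*

**Definition 1.** An epoch cube is *regular* if the smallest singular value of $A_Q$ exceeds $1/T$. Otherwise it is *flat*.

For a regular cube, $A_Q^{-1}\Psi_Q$ differs from the identity by a $\frac12$-Lipschitz map. Hence $\Psi_Q$ is a bijection, and for all points $y,y'$ and Borel sets $S$,

$$|y-y'|\le2T|\Psi_Q(y)-\Psi_Q(y')|,\qquad 2^{-n}m(S)\le\frac{m(\Psi_Q(S))}{|\det A_Q|}\le2^nm(S). \tag{4}$$

Put $z=\Psi_Q^{-1}(\xi)$. We say that the hint *misses* if $|\hat x-z|>s'/2$. Let $\pi_Q(z)$ be the probability of a miss when steps 1 and 2 are run from $Q$ with $\xi=\Psi_Q(z)$.

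**Lemma 2.** *For every regular epoch cube,*

$$\int_{B(c,2s)}\pi_Q\,dm\lesssim T\,m(Z_Q).$$

We never need $z$ to be close to a zero of $f$.

#### 5.2.2 An upper bound on the cost of the rounds

For $i\ge j$, let $Y_{j,i}$ be the number of live level-$i$ tiles in the boundaries of the level-$j$ cubes contained in $3B$.

**Lemma 3.** *We have $\mathbb E\,Y_{j,i}\lesssim2^{j-i}$.*

*Proof.* There are $\lesssim2^{jn}2^{(i-j)(n-1)}$ such tiles. By Assumption 2, each is live with probability at most $(KL)^n2^{-in}$. ∎

A round at level $j$ examines $\lesssim1$ cubes, so it costs $\lesssim1+\sum_{i\ge j}Y_{j,i}$. The expected cost per level is thus $\lesssim1$. To beat bisection, we need a better bound on the terms with $i$ close to $j$.

Consider a round at level $j$ in an epoch started from $Q$. Its *anchor* $p$ is $\hat x$ for a test round, and the centre of the parent cube for a bisection round. The examined cubes lie in $Q\cap B(p,2^{1-j})$. For $j\le i\le j+w$, define

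$$S_i=\{y\in B(c,s)\cap B(p,3\cdot2^{-j}):\ |f(y)|\le2L2^{-i}\}.$$

If the round meets a live level-$i$ tile, the ball of radius $2^{-i}$ around its centre lies in $S_i$. These balls have overlap $\lesssim1$, so the round meets $\lesssim2^{in}m(S_i)$ such tiles. In a bisection round the parent contains a zero, which gives $1\le2^{jn}m(S_j)$. Therefore

$$\text{cost of the round}\ \lesssim\ \mathbf 1\{\text{test round}\}+\sum_{i=j}^{j+w}2^{in}m(S_i)+\sum_{i>j+w}Y_{j,i}. \tag{5}$$

Let $W_Q$ be the total of the middle sum in (5) over the rounds of the epoch started from $Q$. If no epoch starts from $Q$, set $W_Q=0$.

**Lemma 4.** *For every epoch cube,*

$$\mathbb E\,W_Q\lesssim b^2\big(\sqrt T\,s^n+T^2m(Z_Q)\big).$$

#### 5.2.3 Bounding the number of evaluations

**Theorem 1 (Query Bound).** *Let $\gamma\in(0,1)$. There is a constant $C=C(\gamma,L,K)$ with the following property. For all $n\ge1$ and $\varepsilon\in(0,1/4)$, under Assumptions 1 and 2, ODS almost surely returns a point within $\varepsilon$ of a zero of $f$, and*

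$$\mathbb E\,N\le C^n+(2+\gamma)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

*Proof.* Correctness was shown in Section 5.1. If $H<C_*^n$, Lemma 3 gives $\mathbb E N\lesssim H<C_*^n$, which suffices. Assume now that $H\ge C_*^n$.

The initialisation has expected cost $\lesssim1$. Each epoch has at most $b$ test rounds. By Lemma 3, the last sum in (5) contributes $\lesssim H2^{-w}\lesssim H/\sqrt T$ in expectation over the whole run.

The epoch cubes of any one level satisfy $\sum s^n\lesssim1$. Lemmas 1 and 4 therefore give

$$\sum_Q\mathbb E\,W_Q\lesssim b^2\Big(\frac H{\sqrt T}+\frac{T^2}{\lambda^2}\Big)=b^2\Big(\frac H{\sqrt T}+\frac H{T^2}\Big).$$

All degree computations together thus have expected cost $\lesssim b^2H/\sqrt T$. The hidden factor does not depend on $C_*$. Since $H\ge C_*^n$, this cost is at most $H^{1-\tau/4}$ when $C_*$ is large.

Steps 1 and 2 cost at most $n+1+q$ per epoch. Hence

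$$\mathbb E\,N\le\Big\lceil\frac HT\Big\rceil\Big(n+2+\frac{T+2}{\log a}\Big)+H^{1-\tau/4}.$$

We have $\log a\ge(\frac12-4\tau)\log H-4$ and $(\frac12-4\tau)^{-1}<2+\gamma/2$. For large $C_*$, the right side is therefore at most $(2+\gamma)H/\log H$, uniformly in $n$. The rounding in the definition of $H$ adds at most a constant. ∎

**Corollary 1.** *Let $G:B\to B$ have either form in (1). Suppose that $G$ is almost surely $L_0$-Lipschitz and that $\xi$ satisfies Assumption 2. Then an $\varepsilon$-approximate fixed point can be found within the bound of Theorem 1, with $C=C(\gamma,L_0,K)$. The same holds for the variational inequality of such a map.*

*Proof.* Condition on $D$. The reductions of Section 3 then satisfy Assumptions 1 and 2 with $L=L_0+1$. Run ODS with accuracy $\varepsilon/(2L_0+1)$ and project its output onto $B$. The result is within that distance of an exact solution, so it is an $\varepsilon$-approximate solution. The change of accuracy adds a constant to the bound. ∎

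**Remark 1.** The first term must be exponential in $n$. There are constants $L_0,\varepsilon_0$ for which finding an $\varepsilon_0$-approximate fixed point of an $L_0$-Lipschitz map $G:B\to B$ needs $2^{\Omega(n)}$ evaluations (Rubinstein, 2016; Attias et al., 2026, Theorem 1.17). Take $\sigma=\varepsilon_0/4$ and $\xi$ uniform on $\sigma B$. Then $(1-\sigma)G+\xi$ is within $\varepsilon_0/2$ of $G$, so the bound persists in our model at accuracy $\varepsilon_0/2$.

## 6 Lower Bounds

The second term of Theorem 1 is sharp, even for contractions.

**Theorem 2 (Lower Bound).** *Fix $n\ge1$ and $\gamma>0$. Let $D$ and $\xi$ be independent, with $\|D\|\le1/4$ and $|\xi|\le1/4$, and let $\xi$ have a bounded density. The choice $D=0$ is allowed. Consider any randomised algorithm that is told $D$ and $\xi$ and makes at most*

$$(2-\gamma)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

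*evaluations. There is a $\frac14$-Lipschitz map $G_0:B\to\frac14B$ for which the algorithm finds an $\varepsilon$-approximate fixed point of $G_0(x)+Dx+\xi$ with probability $o(1)$. Here $o(1)\to0$ as $\varepsilon\to0$, uniformly over algorithms.*

Truncating an algorithm turns this into a lower bound on its expected cost. Together with Corollary 1, it shows that for each fixed $n$ and $L_0\ge1/2$, the smoothed query complexity under these perturbations is

$$(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

Under the weaker hypothesis of Attias et al. (2026), their logarithm cannot be removed.

**Proposition 1.** *For each small $\varepsilon$, there is a random $\frac18$-Lipschitz map $G:[-1,1]\to[-1,1]$ such that each value $G(t)$ has density at most $10/9$, and every almost surely correct algorithm needs $\Omega(\log(1/\varepsilon))$ evaluations in expectation.*

## 7 Conclusion

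We have determined the smoothed query complexity of Lipschitz Brouwer fixed points under additive perturbations, up to the base of the exponential in $n$. The costs of dimension and accuracy add rather than multiply. The accuracy term is sub-logarithmic, with leading constant $2$ in every dimension. It remains open whether a deterministic algorithm can attain this constant, and whether the same separation holds for the running time.

# Supplementary Material

## 1 Proof of Lemma 1

**Step 1: a bound over all scales.** Put $\chi(y)=\min\{1,\max\{0,2-|y|/25\}\}$ and $\tilde\Phi=\Phi(0)+\chi\cdot(\Phi-\Phi(0))$. This map is $3L$-Lipschitz, equals $\Phi$ on $25B$, and is constant outside $50B$.

Let $\Phi_t(y)=\mathbb E\,\tilde\Phi(y+tV)$, where $V\sim\mathcal N(0,I/n)$. Write $\nabla$ for the Jacobian. Then

$$|\Phi_t-\tilde\Phi|\le3Lt,\qquad\|\nabla\Phi_t(y)-\nabla\Phi_t(y')\|\le3L\sqrt n\,|y-y'|/t. \tag{6}$$

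The second bound holds because the two Gaussian densities involved are at $L^1$ distance at most $\sqrt n|y-y'|/t$.

For epoch $k$, set $t_k^+=H2^{-kT}$ and $t_k^-=2^{-(k+1)T}/H$. Since $2^T>H^2$, no point lies in three of the intervals $[t_k^-,t_k^+]$. At each frequency, the Fourier multiplier of Gaussian smoothing is monotone in $t$ and takes values in $[0,1]$. The squares of its increments over these intervals therefore sum to at most $2$. By Plancherel's theorem,

$$\sum_k\int\|\nabla\Phi_{t_k^-}-\nabla\Phi_{t_k^+}\|_F^2\,dm\le2\int\|\nabla\tilde\Phi\|_F^2\,dm\lesssim1. \tag{7}$$

For an epoch cube $Q$ of level $kT$, define

$$A_Q=\nabla\Phi_{t_k^+}(c),\qquad v(y)=\Phi_{t_k^-}(y)-A_Qy,\qquad E_Q=\int_{B(c,18s)}\|\nabla v\|^2\,dm .$$

By (6), $\|\nabla\Phi_{t_k^+}-A_Q\|\lesssim1/H$ on $B(c,18s)$. For fixed $k$, these balls have overlap $\lesssim1$ and lie in $21B$. There are at most $H$ epochs, so (7) gives $\sum_QE_Q\lesssim1+H\cdot H^{-2}\lesssim1$.

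**Step 2: truncation.** For $y\in B(c,6s)$, let $M(y)$ be the supremum of the averages of $\|\nabla v\|$ over the balls $B(y,r)$ with $0<r\le12s$. Define

$$Z_Q=\{y\in B(c,6s):\ M(y)>2^{-n-1}\lambda\}.$$

Apply Jensen's inequality and the Hardy–Littlewood weak-type inequality, which has constant $3^n$, to $\|\nabla v\|^2$ on $B(c,18s)$. This gives $m(Z_Q)\le3^n4^{n+1}\lambda^{-2}E_Q$ and proves part 3.

Take $y,y'\in B(c,6s)\setminus Z_Q$ at distance $r$. Integrating along segments from $y$ shows that the average of $|v-v(y)|$ over $B(y,r)$ is at most $rM(y)$. The same holds for $y'$. Both balls contain the ball of radius $r/2$ around the midpoint. Averaging over this smaller ball gives

$$|v(y)-v(y')|\le2^nr\big(M(y)+M(y')\big)\le\lambda r.$$

By Kirszbraun's theorem, the restriction of $v$ to $B(c,6s)\setminus Z_Q$ extends to a $\lambda$-Lipschitz map $\tilde v$ on $\mathbb R^n$. Set $\Psi_Q(y)=A_Qy+\tilde v(y)$. Part 1 is immediate. Part 2 follows from (6), since $3Lt_k^-=\rho$. ∎

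## 2 Proof of Lemma 2

We drop the subscript $Q$. Fix $z\in B(c,2s)$ and let $\xi=\Psi(z)$.

Each of the $n+1$ points sampled in step 1 lies in $B(c,2s)$, and falls in $Z$ with probability at most $m(Z)/s^n$. Suppose that none falls in $Z$. Each column of $\hat A-A$ then has norm at most $\lambda+2\rho/s\le2\lambda$. By (3),

$$\|\hat A-A\|\le2\sqrt n\,\lambda\le\frac1{2T},\qquad\|\hat A^{-1}\|\le2T.$$

We have $|x_0-z|\le r_0$. Suppose that $|x_t-z|\le r_t$ for some $t<q$. Then $y_t\in B(z,2r_t)\subset B(c,6s)$. Given the past, the probability that $y_t\in Z$ is at most $m(Z\cap B(z,2r_t))/r_t^n$.

Since $t<q$, we have $r_t>s'/2$ and so $\rho\le\lambda r_t$. If $y_t\notin Z$, Lemma 1 gives

$$|f(y_t)-A(y_t-z)|\le2\lambda r_t+\rho\le3\lambda r_t .$$

Consequently,

$$|x_{t+1}-z|=\big|\hat A^{-1}\big(\hat A(y_t-z)-f(y_t)\big)\big|\le2T(4\sqrt n+3)\lambda r_t\le T^2\lambda r_t=r_{t+1}.$$

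As $r_q\le s'/2$, the hint can miss only if some sample falls in $Z$. Considering the first such sample, we obtain

$$\pi(z)\le(n+1)\frac{m(Z)}{s^n}+\sum_{t<q}\frac{m(Z\cap B(z,2r_t))}{r_t^n}.$$

By Fubini's theorem, the integral over $B(c,2s)$ is at most $2^n(n+1+q)\,m(Z)\lesssim T\,m(Z)$. ∎

## 3 Proof of Lemma 4

We again drop the subscript $Q$. We may assume that the random numbers for $Q$ are drawn in advance, independently of $\xi$. The hint for $Q$ is then defined whether or not the algorithm visits $Q$.

For any deterministic continuous map $\Theta$ and Borel set $U$, Assumption 2 and Fubini's theorem give

$$\mathbb E\,m\{y\in U:\ |\Theta(y)-\xi|\le4L2^{-i}\}\lesssim2^{-in}m(U). \tag{8}$$

There are at most two rounds at each of the levels $h+1,\dots,h+T$, and each contributes $w+1$ terms to $W_Q$.

**Step 1: the first levels.** Apply (8) with $\Theta=\Phi$ and $U=B(c,s)$. The rounds at levels $j<h+b$ contribute $\lesssim b^2s^n$ in expectation.

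**Step 2: the exceptional set.** Apply (8) with $\Theta=\Phi$ and $U=Z$. The sets $S_i\cap Z$ contribute $\lesssim bT\,m(Z)$ in expectation.

It remains to treat the sets $S_i\setminus Z$ in rounds at levels $j\ge h+b$. Since $i\le h+T+w$, (3) gives $\rho\le L2^{-i}$. Hence

$$|\Psi(y)-\xi|\le3L2^{-i}\qquad\text{for all }y\in S_i\setminus Z. \tag{9}$$

**Step 3: flat cubes.** Choose a unit vector $\nu$ with $|A\nu|\le1/T$. Then $|\Psi(y+t\nu)-\Psi(y)|\le2|t|/T$ for all $y$ and $t$.

Translate $S_i\setminus Z$ by $7k2^{-j}\nu$ for $k=0,\dots,2^w-1$. The translates are disjoint, because $S_i$ has diameter at most $6\cdot2^{-j}$. They lie in $B(c,2s)$, because $j\ge h+b$. Each translation changes $\Psi$ by at most $14\cdot2^{w-j}/T\le2^{-j-w}\le2^{-i}$. By (9),

$$m(S_i\setminus Z)\le2^{-w}\,m\{y\in B(c,2s):\ |\Psi(y)-\xi|\le4L2^{-i}\}.$$

The right side does not depend on the anchor of the round. By (8), the total expected contribution is $\lesssim bT2^{-w}s^n\lesssim b\sqrt T s^n$.

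**Step 4: regular cubes.** Let $z=\Psi^{-1}(\xi)$. By (4) and (9), we always have

$$2^{in}m(S_i\setminus Z)\lesssim1/|\det A|. \tag{10}$$

Call a round at level $j\ge h+b$ *charged* if one of its sets $S_i\setminus Z$ is nonempty. By (4) and (9), any point of that set is within $6LT2^{-j}\le s/2$ of $z$. A charged round with anchor $p$ therefore satisfies

$$z\in B(c,2s),\qquad|p-z|\le(3+6LT)2^{-j}\le2^{b-j}. \tag{11}$$

We claim that at most $2b+2$ rounds are charged if the hint does not miss. There are at most $b$ test rounds. Let $j_0$ be the level reached at the end of the tests. If $j_0=h+T$, there are no bisection rounds.

Otherwise, the test at level $j_0+1$ was performed and found no cube of nonzero degree. The first bisection round selects a level-$(j_0+1)$ subcube of $Q$ of nonzero degree. Its distance from $\hat x$ must therefore exceed $2^{-j_0-1}$. Since $|\hat x-z|\le s'/2\le2^{-j_0-2}$, its distance from $z$ exceeds $2^{-j_0-2}$. All later anchors in the epoch lie in this subcube. By (11), a charged bisection round thus has $j\le j_0+b+2$. This proves the claim.

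If the hint misses, at most $2T$ rounds are charged. By (10), the remaining part of $W_Q$ is therefore

$$\lesssim\frac b{|\det A|}\,\mathbf 1\{z\in B(c,2s)\}\,\big(b+T\,\mathbf 1\{\text{miss}\}\big).$$

By (4) and Assumption 2, the density of $z$ with respect to $m$ is $\lesssim|\det A|$. The determinants cancel when we take expectations. By Lemma 2, the expected contribution is

$$\lesssim b^2s^n+bT\int_{B(c,2s)}\pi\,dm\lesssim b^2s^n+bT^2m(Z).$$

Adding the bounds of the four steps proves the lemma. ∎

## 4 Proof of Theorem 2

In this proof, constants may depend on $n$ and on the density of $\xi$, and $\varepsilon$ is small. Set

$$H=\log\frac1\varepsilon,\quad\Lambda=\log H,\quad\eta=\frac1{\Lambda\sqrt H},\quad M=2\Big\lceil\frac{\Lambda^2}\eta\Big\rceil,\quad J=\Big\lfloor\frac H{\log M}\Big\rfloor-1,\quad \ell_j=M^{-j}.$$

Then $J=(2-o(1))H/\log H$ and $\ell_J/\Lambda\ge2\varepsilon$.

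**Step 1: a random instance.** For $1\le j\le J$, a *$j$-interval* is an open cell of the grid $\ell_j\mathbb Z$. Give each such interval $I$ an independent coefficient $\alpha_I$, uniform on $[-\eta,\eta]$.

Starting from $g_0=0$, we define $g_j$ from $g_{j-1}$. Because $M$ is even, $g_{j-1}$ will be affine on every $j$-interval $I$. Call $I$ *active* if the slope of $g_{j-1}$ on it is at most $1/8$ in absolute value. Put

$$g_j(t)=g_{j-1}(t)+\alpha_I\operatorname{dist}(t,\partial I)$$

on each active $j$-interval $I$, and $g_j=g_{j-1}$ elsewhere. All slopes are at most $1/8+\eta\le1/4$ in absolute value, and $g_J(0)=0$. Hence $G_0(x)=-g_J(x_1)e_1$ is admissible.

Let $p=(\mathrm{Id}-D)^{-\top}e_1$, so that $|p-e_1|\le1/3$. Define

$$\varphi_j(t)=t+p_1g_j(t)-\langle p,\xi\rangle .$$

Each $\varphi_j$ has slopes in $[2/3,4/3]$, and $\langle p,x-G(x)\rangle=\varphi_J(x_1)$. Let $t^*\in[-1/2,1/2]$ be the root of $\varphi_J$. Every $\varepsilon$-approximate fixed point satisfies $|x_1-t^*|\le2\varepsilon$.

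Let $I_j$ be the $j$-interval containing $t^*$, which exists almost surely. Since $\varphi_J=\varphi_{j-1}$ on $\ell_j\mathbb Z$, this interval is determined by $D$, $\xi$ and $g_{j-1}$.

**Step 2: few indices are exceptional.** Call $j$ *exceptional* if $I_j$ is inactive or $\operatorname{dist}(t^*,\partial I_j)<2\ell_j/\Lambda$.

At almost every fixed $t$, the slopes $g_j'(t)$ form a martingale with increments bounded by $\eta$. By Chebyshev's inequality, $t$ lies in an inactive $j$-interval with probability at most $64J\eta^2\le64/\Lambda^2$. Given $D$ and all the coefficients, $t^*$ has a uniformly bounded density, because $\langle p,\xi\rangle$ does. By Fubini's theorem, each $j$ is exceptional with probability $O(1/\Lambda)$.

**Step 3: few indices are skipped.** Treat the output as one more query. Among the queries whose first coordinate lies in $I_j$, take the earliest, if there is one, and let $u_j$ be its first coordinate. Call $j<J$ *skipped* if $u_j\in I_{j+1}$.

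Suppose that $j$ is skipped and not exceptional. Then $\operatorname{dist}(u_j,\partial I_j)\ge\ell_j/\Lambda$. The function $\varphi_j$ agrees with $\varphi_J$ at the ends of $I_{j+1}$, so it has a root in that interval. Therefore

$$\big|\varphi_{j-1}(u_j)+p_1\alpha_{I_j}\operatorname{dist}(u_j,\partial I_j)\big|=|\varphi_j(u_j)|\le\tfrac43\ell_{j+1}. \tag{12}$$

Condition on $D$, $\xi$, the random choices of the algorithm, and the coefficients of the intervals of index less than $j$. This fixes $I_j$. Condition further on all remaining coefficients except $\alpha_{I_j}$. The values of $g_J$ outside $I_j$ do not depend on $\alpha_{I_j}$. Hence the existence and the value of $u_j$ are now fixed, while $\alpha_{I_j}$ is still uniform.

If $\operatorname{dist}(u_j,\partial I_j)\ge\ell_j/\Lambda$, then (12) confines $\alpha_{I_j}$ to an interval of length at most $4\Lambda/M$. This has probability at most $2\Lambda/(\eta M)\le1/\Lambda$. Together with Step 2, each $j$ is skipped with probability $O(1/\Lambda)$.

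**Step 4: counting queries.** By Markov's inequality, with probability $1-o(1)$ at most $J/\sqrt\Lambda$ indices are skipped and $J$ is not exceptional. On this event, a correct output has its first coordinate in $I_J$, so all of $u_1,\dots,u_J$ exist. They are queried in nondecreasing order of time, and $u_{j+1}$ comes strictly after $u_j$ unless $j$ is skipped. Thus

$$N+1\ge J-J/\sqrt\Lambda=(2-o(1))H/\log H .$$

An algorithm with the stated budget therefore succeeds with probability $o(1)$. The coefficients are independent of $D$ and $\xi$, so averaging yields a fixed $G_0$ with the same bound. ∎

## 5 Proof of Proposition 1

Let $\ell_j=10^{-j-1}$, and let $J$ be the largest index with $\ell_J>\varepsilon$. Take independent uniform signs $\omega_0,\dots,\omega_{J-1}$. Put $c_0=0$, $c_{j+1}=c_j+\omega_j\ell_{j+1}$ and $I_j=(c_j-\ell_j,c_j+\ell_j)$.

Let $\varphi$ be the piecewise linear function with $\varphi(c_j\pm\ell_j)=\pm\ell_j$ for $0\le j\le J$, and with $\varphi(t)=t$ outside $I_0$. Its slopes lie in $[9/10,9/8]$. Let $u$ be independent and uniform on $[-1/2,1/2]$, and set $G(t)=t-\varphi(t-u)$. This map is $\frac18$-Lipschitz and takes values in $[-1,1]$. Each $G(t)$ has density at most $10/9$.

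Reveal $u$ to the algorithm, and treat its output as a query. A correct output lies in $u+I_J$. The values of $G$ outside $u+I_j$ do not depend on $\omega_j$, so the first query in $u+I_j$ is independent of $\omega_j$. The two possible intervals $I_{j+1}$ are disjoint, so this query lies outside $u+I_{j+1}$ with probability at least $1/2$. Each such event forces a further query. Summing over $j<J$ gives $\mathbb E\,N\ge J/2=\Omega(\log(1/\varepsilon))$. ∎
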